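# How Much of a Gaussian Belief Model Must the Players Be Certain of for Finite Games to Have Equilibria?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can players be in equilibrium when they are not certain of the model that describes their information? This paper answers the question for games with finite action sets in which the players observe linear signals of a finite-dimensional Gaussian vector. Each player knows which signals she observes. Uncertainty about which signals the others observe is described by a countable partition model with a common prior. The paper shows that every such game has an exact Bayesian equilibrium if and only if the model is *layered*. Roughly, each connected group of partition cells must either contain a member whose belief-generating map all members are certain of, or have linearly independent signals beyond those that all members observe. In addition, a signal shared within a group may be hidden from only finitely many neighboring cells. Every other model in this class carries a game with bounded smooth payoffs and no equilibrium. In particular, with two players and two independent normal signals, an arbitrarily small chance that one player has secretly seen the other's signal destroys the guarantee of existence.

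## 1 Introduction

An analyst who writes down a game of incomplete information usually takes for granted that the players know who observes what. The status of this assumption has been debated since Aumann [2]. Fukuda [8] makes it testable within a model, by treating the map that generates a player's beliefs as a signal of which players may be certain. He finds that common certainty of these maps is very demanding. He also finds that iterated strict dominance can do without it. If each player is logical and certain of her own strategy and her own map, then common belief in rationality implies that play survives iterated elimination.

This paper asks the corresponding question about equilibrium, where certainty of one's own map turns out to be insufficient even for existence. Let $X_1$ and $X_2$ be independent normal variables. Ann observes $X_1$. Bob observes $X_2$, and with probability $\varepsilon\in(0,1)$ he also observes $X_1$. If Ann is told whether the leak occurred, every game with finite action sets has an equilibrium. If she is not told, some game with 64 actions per player and bounded smooth payoffs has none, even in mixed strategies. Yet if Bob has no signal of his own, existence is restored, although Ann is still uncertain about the leak.

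The main result, Theorem 1, locates the boundary between such cases. It covers any finite number of players, any linear signals of a finite-dimensional Gaussian vector, and any countable common-prior model of uncertainty about who observes what, provided each player knows what she herself observes. Every finite game has an equilibrium if and only if the model is layered (Definition 1). When the uncertainty about the model is finite, a short elimination procedure decides whether it is layered. Corollary 1 identifies the signals for which no finite uncertainty of this kind can do harm.

Three existence results are closest to Theorem 1. Milgrom and Weber [17] and Balder [4] assume that the joint law of the types is absolutely continuous with respect to the product of its marginals. Jacobovic, Levy, and Solan [13] prove existence for finite action sets when the players' information is nested. Hellman and Levy [12] prove existence when types are purely atomic and the common knowledge relation is smooth, and they realize each non-smooth relation in that setting by some type space and game without equilibrium. These results allow general type spaces, but none decides the leak example. Within the Gaussian class, Theorem 1 contains the first two for finite actions. It shows how they can be combined, and that nothing beyond these combinations is possible.

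On the negative side, the counterexamples of Simon [18], Hellman [11], and Simon and Tomkowicz [20] draw their information structures from ergodic theory. The counterexamples here need only a shared signal and someone who misses it. They are closer in spirit to the stochastic game of Levy and McLennan [16], in which non-convex sets of local equilibria interact through integrals.

The proofs borrow several ideas. The existence proof uses an atomless shared signal to convexify a set of equilibrium outcomes, as in [10], and then selects from that set by a fixed-point argument, in the spirit of [19]. The non-existence proof uses rapidly oscillating strategies, a known source of discontinuity under shared information [17, 21]. It pushes play toward ever higher frequencies, much as Klee [15] builds maps without fixed points on non-compact convex sets. Using best responses as logical gates is familiar from [5].

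The theorem concerns exact equilibria and finite action sets. I do not obtain a characterization for arbitrary priors, or for players who are unsure which signals they themselves receive.

Section 2 sets up the model, and Section 3 states the characterization and its consequences. Sections 4 and 5 prove sufficiency and necessity.

## 2 Framework

### 2.1 A Gaussian Belief Model

Let $I$ be a finite set of at least two players. The state space is $\Omega=K\times\mathbb R^d$, where $K$ is a finite or countably infinite set of *scenarios*. The common prior is $\mu\otimes P$, where $\mu(k)>0$ for all $k$ and $P$ is the standard Gaussian law. Write $X$ for the second coordinate, and identify a vector $\ell\in\mathbb R^d$ with the signal $\ell\cdot X$. For a subspace $V$, a function is *$V$-measurable* if it depends only on the signals in $V$. Conditioning on those signals is written $E[\,\cdot\mid V]$.

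Each player has a partition of $K$. A *role* is a player together with a cell of her partition, and it is *active* in the scenarios of that cell. Let $R$ be the set of roles and $R_k$ the set of roles active in $k$. Each role $r$ has a subspace $V_r\subseteq\mathbb R^d$. At each state, a player learns her active role $r$ and *observes* the signals in $V_r$.

These data form a *Gaussian belief model*. Noise terms can be included among the coordinates of $X$. Thus a model with one scenario can represent any finite family of jointly Gaussian signals.

The *belief-generating map* of role $r$ is
$$\tau_r(k,x)=\mu(\cdot\mid r)\otimes N(\Pi_r x,\ \mathrm{Id}-\Pi_r),$$
where $\Pi_r$ is the orthogonal projection onto $V_r$. It records what the player would believe in role $r$, whether or not $r$ is active. Following [8], say that role $q$ is *certain* of a signal if, whenever $q$ is active, she gives probability one to its true value.

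The map $\tau_r$ is a one-to-one function of $\Pi_r x$, and a linear signal outside $V_q$ has an atomless law given $V_q$. Hence
$$q\text{ is certain of }\tau_r\iff V_r\subseteq V_q. \tag{1}$$

### 2.2 Games and Equilibria

A *finite game* gives each player $i$ a non-empty finite action set $A_i$ and a payoff $u_i(\omega,a)$ that is integrable in $\omega$ for each action profile $a$. A strategy of player $i$ gives each of her roles $r$ a $V_r$-measurable Borel map $\sigma_r:\mathbb R^d\to\Delta(A_i)$. Players randomize independently.

An *equilibrium* is a strategy profile at which no player can raise her expected payoff. Equivalently, each role responds optimally to almost every realization of her signals.

## 3 When Does Every Finite Game Have an Equilibrium?

### 3.1 Layered Models

Two distinct roles are *adjacent* if they are active in a common scenario, so that each considers the other possible. A *group* is a non-empty set of roles that is connected under adjacency. The signals observed by all members of a group $B$ form the subspace
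$$W(B)=\bigcap_{r\in B}V_r.$$

The group is *anchored* if $V_r=W(B)$ for some $r\in B$, called an *anchor*. By (1), an anchor is a member whose belief-generating map all members are certain of.

The group is *separated* if, for every scenario $k$, the quotient spaces $V_r/W(B)$ with $r\in B\cap R_k$ are linearly independent, that is, their sum is direct. Separation permits correlation. It requires only that, given the common signals, the remaining signals have a joint density.

**Definition 1.** A Gaussian belief model is *layered* if both of the following hold.

- **(L1)** Every group is anchored or separated.
- **(L2)** For every group $B$ with at least two members, only finitely many roles $s$ adjacent to a member of $B$ satisfy $W(B)\not\subseteq V_s$.

**Theorem 1.** *For a Gaussian belief model, the following are equivalent.*

1. *Every finite game has an equilibrium.*
2. *Every game with $2^{11}$ actions per player, whose payoffs are bounded and are infinitely differentiable in $x$ in each scenario, has an equilibrium.*
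3. *The model is layered.*

*If (L1) fails, a counterexample as in Part 2 needs only 64 actions per player. If the model is layered, the correspondence from payoff functions in $L^1$ to equilibrium payoff vectors has a closed graph.*

Consider the leak example. Ann has one role, which observes $X_1$. It is adjacent to both of Bob's roles, which observe $X_2$ and $(X_1,X_2)$, respectively. The three roles have no common signal, and their group is neither anchored nor separated. If $X_2$ is removed, Bob's uninformed role becomes an anchor and the model is layered. If instead both players know the scenario, every group has at most two members and is separated.

Condition (L2) is automatic when $K$ is finite. To see its force, remove $X_2$ from the example and split Bob's uninformed role into several roles that Ann cannot distinguish. Existence survives every finite split and fails under a countably infinite one.

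**Remark 1.** The equivalence of Parts 1 and 3 depends only on the null sets of the prior, because a density can be absorbed into the payoffs. It therefore holds whenever the law of $X$ in each scenario is equivalent to Lebesgue measure. By the isomorphism of atomless standard probability spaces, it also covers roles that observe subsets of finitely many Polish-valued variables, if their joint law in each scenario is equivalent to a fixed product of atomless laws.

**Remark 2.** For finite $K$, apply the following procedure to each connected component of $R$. Accept it if it is separated. Otherwise, reject if it has no anchor. If it has one, delete that anchor and repeat on the components that remain.

A rejection exhibits a failure of (L1). Conversely, suppose that nothing is rejected. Given a group $B$, consider the last examined set that contains it. Either that set is separated, and then so is $B$, or $B$ contains the anchor deleted from it. Thus the procedure decides Part 1 with polynomially many rank computations.

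### 3.2 When Can Certainty of the Model Be Dispensed With?

Suppose the analyst knows only a finite non-empty list $\mathcal L_i$ of subspaces that player $i$ might observe. In the *product model*, $K=\prod_i\mathcal L_i$ and each player knows only her own coordinate.

**Corollary 1.** *Every finite game on the product model has an equilibrium if and only if there is a subspace $W$ such that:*

- *(a) each listed subspace contains $W$ or is contained in $W$;*
- *(b) the listed subspaces contained in $W$ form a chain;*
- *(c) listed subspaces that contain $W$ and belong to distinct players are linearly independent modulo $W$.*

*In that case, every finite game has an equilibrium on every Gaussian belief model with finitely many scenarios that draws its subspaces from these lists.*

*Proof.* Assume (a)–(c) and consider any such model. A group containing a subspace strictly smaller than $W$ is anchored by the smallest one. Any other group with at least two members has $W(B)=W$ and is separated. Singletons are anchored. So the model is layered.

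Conversely, let the product model be layered. Any set of its roles that involves at least two players is a group. Starting from $R$, delete anchors one at a time for as long as the remaining set involves at least two players and is anchored. If two or more players remain at the end, the remaining group $B$ is separated, and we take $W=W(B)$. Otherwise let $W$ be the last subspace deleted. In both cases the deleted subspaces form a chain inside $W$, the others contain $W$, and (c) holds. ∎

When each list is a singleton, the corollary classifies the commonly known Gaussian information structures. Existence is guaranteed exactly when some players form a nested chain below $W$ and the rest have linearly independent signals above $W$. With three players, therefore, even a commonly known model may fail. An example is the model in which two players observe $X_1$ and the third observes $X_2$.

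## 4 Why Does a Layered Model Guarantee an Equilibrium?

### 4.1 Restriction and Reduction

It is convenient to forget the players. A *system* consists of $(K,\mu)$, a dimension $d\ge0$, a countable set $R$ of roles with subspaces $V_r$, and a finite set $R_k\subseteq R$ for each $k$. Definition 1 applies to systems without change.

Fix finite action sets $A_r$. Let $\mathcal U$ be the separable Banach space of functions $v(k,x,a)$, where $a\in\prod_{r\in R_k}A_r$, with norm
$$\|v\|=\sum_k\mu(k)\,E\max_a|v(k,X,a)|.$$
For a strategy profile $\sigma$, put
$$\langle v,\sigma\rangle=\sum_k\mu(k)\,E\sum_a v(k,X,a)\prod_{r\in R_k}\sigma_r(X)(a_r).$$

A game is an element $u\in\mathcal U^R$, and this space carries the product topology. A profile is an equilibrium if no role $r$ can raise $\langle u_r,\sigma\rangle$ by changing $\sigma_r$. Giving each role her player's payoff recovers Section 2.2. Under the product of the $L^1$ topologies, the profiles form a Polish space and the pairing is jointly continuous.

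The following two operations preserve layeredness.

- *Restriction* to $D\subseteq R$ replaces $R$ by $D$ and each $R_k$ by $R_k\cap D$.
- *Reduction* by a subspace $W\subseteq\bigcap_rV_r$ replaces $\mathbb R^d$ by $W^\perp$ and each $V_r$ by $V_r\cap W^\perp$.

For a reduction, write $x=(z,x')\in W\times W^\perp$. Denote the sections at $z$ by $u^z$ and $\sigma^z$.

**Lemma 1.** *A profile $\sigma$ is an equilibrium of $u$ if and only if, for almost every $z$, $\sigma^z$ is an equilibrium of $u^z$ in the reduced system.*

*Proof.* Sufficiency follows from Fubini's theorem. For necessity, note that there are countably many roles and that deviations may be drawn from a countable dense set. If the conclusion fails, one role gains from one fixed deviation on a set of $z$ of positive measure. She observes $z$, so she can deviate on that set alone. ∎

For $u\in\mathcal U^R$ and $w\in\mathcal U^m$, define
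$$\Phi(u,w)=\{(\langle w_1,\sigma\rangle,\dots,\langle w_m,\sigma\rangle):\sigma\text{ is an equilibrium of }u\}.$$

I use two results of Aumann [1, Theorem 1 and Proposition 4.1]; see also [3]. They concern correspondences from an atomless standard probability space into $\mathbb R^m$. The integral $\int F$ is the set of integrals of integrable selections, and $\limsup$ denotes the set of subsequential limits.

- **(F1)** $\int F$ is convex.
- **(F2)** If all $F_\nu$ are bounded by one integrable function, then $\limsup_\nu\int F_\nu\subseteq\int\limsup_\nu F_\nu$.

**Lemma 2.** *Reduce a system by $W\ne0$, and let $\Phi'$ be the correspondence of the reduced system. If $\Phi'$ has non-empty values and a closed graph, then $\Phi$ has non-empty convex values and a closed graph.*

*Proof.* I claim that
$$\Phi(u,w)=\int\Phi'(u^z,w^z)\,dP(z).$$
Lemma 1 gives the inclusion from left to right. For the converse, let $y(z)$ be a Borel version of an integrable selection. Consider the pairs $(z,\sigma')$ such that $\sigma'$ is an equilibrium of $u^z$ and $\langle w^z,\sigma'\rangle=y(z)$. They form a Borel set, almost all of whose sections are non-empty.

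The Jankov–von Neumann theorem [14, Theorem 18.1] provides a measurable selection from this set. A jointly measurable version of the selection is an equilibrium by Lemma 1, and its outcome is $\int y$. The same selection argument without the constraint involving $y$ shows that $\Phi(u,w)\neq\emptyset$. Convexity follows from (F1).

Now let $(u^\nu,w^\nu)\to(u,w)$, and let $y^\nu\in\Phi(u^\nu,w^\nu)$ converge to $y$. Pass to a subsequence along which the sections converge for almost every $z$ and $\sum_\nu\|w^\nu-w\|<\infty$. Then $\sup_\nu\|w^{\nu,z}\|$ is integrable in $z$. By (F2) and the closed graph of $\Phi'$, we obtain $y\in\Phi(u,w)$. ∎

### 4.2 The Existence Proof

The next proposition proves that Part 3 of Theorem 1 implies Part 1. It also proves the last assertion of the theorem.

**Proposition 1.** *In a layered system, for every $m$, the correspondence $\Phi$ has non-empty values and a closed graph.*

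*Proof.* Use induction on $d$. Call a role *blind* if $V_r=0$.

*Step 1: decomposition.* Let $\mathcal D$ be the collection of connected components $D$ of the non-blind roles such that $|D|\ge2$ and $W(D)\ne0$. This collection is empty when $d=0$. The roles outside $\bigcup\mathcal D$ form the *core*.

Fix $D\in\mathcal D$. The roles outside $D$ that are adjacent to it are blind, so by (L2) they form a finite set $N_D$. The restriction to $D$ can be reduced by $W(D)$ to a layered system of smaller dimension. By induction and Lemma 2, its correspondence $\Phi_D$ has non-empty convex values and a closed graph, for any finite number of outcome coordinates.

Let $K_D$ be the set of scenarios in which a member of $D$ is active. These sets are disjoint. Let $K_0$ be the set of remaining scenarios.

For $k\in K_0$, the non-blind roles in $R_k$, if any, lie in a single component outside $\mathcal D$. That component is a singleton or has no common signal. In the latter case it has no anchor and is therefore separated. In either case the spaces $V_r$, $r\in R_k$, are linearly independent.

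*Step 2: the core.* Give each core role's strategies the weak$^*$ topology of $L^\infty$. The set $\Sigma_0$ of core profiles is then compact, convex, and metrizable.

For $k\in K_0$, a linear change of coordinates makes the active strategies depend on disjoint blocks of coordinates. Products of integrable functions of the separate blocks, including any unobserved block, span a dense subspace of $L^1(\mathbb R^d)$. So the product of the active strategies is weak$^*$ continuous. Summing over $k$ shows that $\langle v1_{K_0},\sigma\rangle$ is jointly continuous on $\mathcal U\times\Sigma_0$.

*Step 3: finite summaries.* Put $v_\alpha=w_\alpha$ for $\alpha\in\{1,\dots,m\}$, and $v_\alpha=u_\alpha$ when $\alpha$ is a core role. Let $L_D=\{1,\dots,m\}\sqcup N_D$.

For a pure action profile $b$ of $N_D$, let $\sigma(b)$ be its probability under $\sigma\in\Sigma_0$. This is a number, since the roles in $N_D$ are blind. Let $v^{D,b}$ denote $v1_{K_D}$ with the actions of $N_D$ fixed at $b$. Define a game and a finite list of outcomes for the restriction to $D$ by
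$$u^D(\sigma)=\Big(\sum_b\sigma(b)\,u_r^{D,b}\Big)_{r\in D},\qquad w^D=\big(v_\alpha^{D,b}\big)_{\alpha\in L_D,\ b}.$$
The values of $\Phi_D(\cdot,w^D)$ lie in the box $Y_D$ given by $|y_D(\alpha,b)|\le\|v_\alpha1_{K_D}\|$.

On $\Sigma_0\times\prod_DY_D$, define
$$F_\alpha(\sigma,y)=\langle v_\alpha1_{K_0},\sigma\rangle+\sum_{D:\,\alpha\in L_D}\ \sum_b\sigma(b)\,y_D(\alpha,b).$$
The series converges uniformly. Hence $F_\alpha$ is continuous, and it is affine in each role's strategy. Consider the conditions
$$\sigma_s\in\arg\max F_s(\cdot,\sigma_{-s},y)\ \text{ for each core role }s,\qquad y_D\in\Phi_D(u^D(\sigma),w^D)\ \text{ for each }D\in\mathcal D. \tag{2}$$

Suppose that each $y_D$ is generated by actual strategies of $D$. Then $F_1,\dots,F_m$ are the expectations of $w$. For a core role $s$, the function $F_s$ differs from her payoff only by terms that do not depend on her strategy. The same is true of the payoff in $u^D(\sigma)$ for a member of $D$. Therefore $\Phi(u,w)$ is exactly the set of values of $(F_1,\dots,F_m)$ at solutions of (2).

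*Step 4: fixed point and limits.* The solutions of (2) are the fixed points of a correspondence with non-empty convex values and a closed graph on a compact convex set. The Fan–Glicksberg theorem [7, 9] provides one.

Finally, let $(u^\nu,w^\nu)\to(u,w)$, with solutions $(\sigma^\nu,y^\nu)$. A diagonal subsequence converges coordinatewise. Each tail of the series defining $F^\nu_\alpha$ is bounded by the corresponding tail of $\sum_D\|v_\alpha1_{K_D}\|$ plus $\|v^\nu_\alpha-v_\alpha\|$. So the outcomes and the best-response inequalities pass to the limit. The second part of (2) passes to the limit because each $\Phi_D$ has a closed graph. ∎

## 5 Why Does Every Other Model Fail?

Part 1 of Theorem 1 plainly implies Part 2. It remains to construct a game without equilibrium on each model that is not layered.

It suffices to do so after restrictions and reductions. The omitted roles receive zero payoffs, and the other payoffs ignore the omitted roles and coordinates. By Lemma 1, an equilibrium of the extended game would give one of the smaller game.

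### 5.1 Four Patterns

**Lemma 3.** *If a model is not layered, then restrictions and reductions produce one of the following patterns.*

- **(A)** *A role $r$ is adjacent to roles $r'$ and $s$, with $V_r\cap V_{r'}\ne0$, $V_r\cap V_s=0$, and $V_s\ne0$.*
- **(B)** *There is a path of distinct roles $r_0,\dots,r_e$ with $e\ge2$. The space $Z=V_{r_0}\cap V_{r_1}$ is non-zero, is observed by $r_0,\dots,r_{e-1}$, and satisfies $Z\cap V_{r_e}=0$. Some signal $y$ is observed by $r_1,\dots,r_e$ and not by $r_0$.*
- **(C)** *Three or more roles are active in one scenario. Their subspaces are linearly dependent, but every proper subfamily is independent.*
- **(D)** *A group $B$ has $Z=W(B)\ne0$ and contains adjacent roles $q,q'$ with $V_q\cap V_{q'}=Z$. Infinitely many blind roles are adjacent to members of $B$.*

*Proof.* Suppose first that a group $B$ violates (L1). Restrict to $B$ and reduce by $W(B)$. No member is then blind. Call an adjacent pair *sharing* if their subspaces have a non-zero intersection.

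If both sharing and non-sharing pairs occur, connectedness gives a role that belongs to pairs of both kinds. This is (A). If no pair is sharing, a minimal dependent family in some scenario gives (C).

Suppose that all pairs are sharing. Choose a pair whose intersection $W$ has the smallest dimension. Among the roles that observe $W$, let $D$ be the connected component containing this pair. Since $W(B)=0$, some $p\in D$ is adjacent to a role $s$ with $W\not\subseteq V_s$.

By minimality, there is a signal $y\in(V_p\cap V_s)\setminus W$. At least one member of the chosen pair does not observe $y$. Take a shortest path in $D$ from $p$ to a role that does not observe $y$, reverse it, and append $s$. This gives a path $r_0,r_1,\dots$ on which only $r_0$ fails to observe $y$.

The space $Z=V_{r_0}\cap V_{r_1}$ contains $W$, so $Z\not\subseteq V_s$. Stop the path at the first role $r_e$ with $Z\not\subseteq V_{r_e}$. Restricting to this path and reducing by $Z\cap V_{r_e}$ gives (B).

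Now suppose that (L1) holds and $B$ violates (L2). Put $Z=W(B)$, and let $S$ be the infinite set of neighboring roles with $Z\not\subseteq V_s$. For $s,s'\in S$, neither $B\cup\{s\}$ nor $B\cup\{s,s'\}$ is separated, because two adjacent members of $B$ both observe $Z$. Both groups are therefore anchored, and their anchors lie outside $B$.

It follows that the spaces $V_s$, $s\in S$, are proper subspaces of $Z$ and form a chain. Infinitely many of them equal a single space $U$. The group $B$ also contains an adjacent pair with intersection $Z$. If $B$ is anchored, take an anchor and a neighbor; if it is separated, take any adjacent pair. Restricting to $B$ and the roles in $S$ with subspace $U$, and reducing by $U$, gives (D). ∎

### 5.2 Best Responses as Gates

From now on, all statements about functions of $x$ hold almost everywhere. An action is a string of bits, and a role's payoff is a sum with one term for each bit. I identify a bit with the probability, as a function of $x$, that it equals one. A *sign* is twice a bit minus one. Put
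$$H(t)=\begin{cases}\{1\}&t>0,\\ [0,1]&t=0,\\ \{0\}&t<0,\end{cases}\qquad \mathrm{Sgn}=2H-1.$$

Call a non-degenerate Gaussian law $Q$ *admissible* if $dQ/dP$ is bounded. Given any basis of signals, making them independent centered normal variables with sufficiently small variance yields an admissible law. In particular, any two subspaces are conditionally independent given their intersection under some admissible law.

Fix a role $q$ and an admissible law $Q$. Let each $\phi_t$ be a bounded smooth function. Let each $M_t$ be a product, possibly empty, of bits of distinct other roles that are active together with $q$ in a scenario $k_t$. Suppose that setting one of her bits to one earns $q$ the amount
$$\frac{dQ}{dP}(x)\sum_t\frac{1_{\{k=k_t\}}}{\mu(k_t)}\,\phi_t(x)M_t,$$
while setting it to zero earns nothing. Then in every equilibrium that bit $f$ satisfies
$$f\in H\Big(E_Q\Big[\sum_t\phi_tM_t\ \Big|\ V_q\Big]\Big). \tag{3}$$
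I call this a *gate*. Different gates may use different laws. Positive rescaling does not affect (3), so a gate with finitely many terms can be given a payoff bounded by one.

The constructions use four devices.

**Echoes.** Role $q$ *echoes* a neighbor's bit $f$ by playing a bit in $H(E[f\mid V_q]-\frac12)$. The echo equals $f$ on every $V_q$-measurable event on which $f$ is identically zero or identically one. Signs are echoed in the same way.

**Labels.** A *label* is a pair $(j,n)$ with $1\le j\le n$, and $n$ is its *level*. Enumerate the labels in order of non-decreasing level. Give the $t$-th label a smooth function $\chi_{j,n}:\mathbb R\to[0,1]$ that is positive exactly on $(t,t+1)$. Relative to a non-zero signal $y$, "on label $(j,n)$" means on the event $\chi_{j,n}(y)>0$.

A role who observes $y$ can use one bit to run a different gate on each label. To arrange this, multiply the payoffs of those gates by $\chi_{j,n}(y)$ and add them. The sum is bounded and smooth.

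**Readings.** Suppose that a neighbor $q$ of this role has $y\notin V_q$. Choose an admissible $Q$ under which $y$ is independent of $V_q$. Her *reading* of the bit $f$ on label $(j,n)$ is
$$\Lambda_{j,n}=\frac{E_Q[\chi_{j,n}(y)f\mid V_q]}{E_Q[\chi_{j,n}(y)]}\in[0,1].$$
If $f$ is identically zero or identically one on that label, the reading has the same value.

**Decoders.** The games will have one *alarm* for each label. An alarm is *on* if it is identically one and *off* if it is identically zero; it may also be neither. The alarms *announce* $N$ if some alarm of level $N$ is on and all alarms of levels at most $N-2$ are off.

Let $\kappa\in(0,1)$ and frequencies $\lambda_n$ be given. A role who observes $\ell$ and has readings $\Lambda_{j,n}$ of the alarms *decodes* them by playing two signs
$$f^b\in\mathrm{Sgn}\Big(\sum_{n\equiv b\ (\mathrm{mod}\ 2)}\epsilon_n\cos(\lambda_n\ell)\sum_{j\le n}\Lambda_{j,n}\Big),\qquad b=0,1.$$
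Choose $\epsilon_n>0$ so that $\sum_{n>N}n\epsilon_n<\kappa\epsilon_N$ for all $N$, and so that the level-$n$ part of the payoff is bounded by $2^{-n}$. The payoff is bounded, and it is smooth because the sum is locally finite in $y$.

If the alarms announce $N$, then
$$f^{N\bmod2}=\operatorname{sign}\cos(\lambda_N\ell)\quad\text{wherever }|\cos(\lambda_N\ell)|>\kappa. \tag{4}$$
Indeed, the earlier levels of the same parity contribute zero, and level $N$ outweighs all later levels.

### 5.3 A Diagonal Argument

Every measurable pattern of play is well predicted by some member of a fixed countable list. An alarm of level $n$ will sound when one of the first $n$ predictors does well. The decoders will respond with a pattern that defeats all of those predictors.

Fix a subspace $Z$, a non-zero $\ell\in Z$, an admissible law $Q$, and numbers $\beta,\lambda_0>0$. Fix also an open arc $J\subset\mathbb R/2\pi\mathbb Z$ of length $2\pi\rho>0$.

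A function $g$ *oscillates at frequency* $\lambda$ if $g>\beta$ where $\lambda\ell\in J$, and $g<-\beta$ where $\lambda\ell\in J+\pi$. A *report* on a pair $g=(g^0,g^1)$ consists of four measurable functions
$$h^{b\pm}\in H(\theta\pm g^b),\qquad b=0,1,$$
for some $\theta\in(0,\beta]$.

Choose smooth pairs $\psi_j=(\psi_j^0,\psi_j^1)$, $j\ge1$, that are $L^1(Q)$-dense in the set of $Z$-measurable functions with values in $[0,1]^2$. The $j$-th *score* of a report is $S_j(h)=E_Q[T_j(h)]$, where
$$T_j(h)=\frac12\sum_{b=0}^1\Big(\psi_j^bh^{b+}+(1-\psi_j^b)h^{b-}\Big).$$

Put $\gamma_n=1-\rho/3+\rho/(4n)$. These numbers decrease strictly and lie in $(1-\rho/3,\,1)$. Choose $\lambda_n\ge\lambda_0$ so that, for all $j\le n$ and both $b$,
$$\frac12E_Q\Big[(1-\psi_j^b)1_{\{\lambda_n\ell\in J\}}+\psi_j^b1_{\{\lambda_n\ell\in J+\pi\}}\Big]\ge\frac\rho3. \tag{5}$$
This is possible because $\ell$ has a density, so the Riemann–Lebesgue lemma shows that the left side tends to $\rho/2$ as the frequency grows.

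**Lemma 4.** *Let $g^0,g^1$ be $Z$-measurable. For each $j$, let $\xi_{j,j}\le\xi_{j,j+1}\le\cdots$ be $j$-th scores of reports on $g$. Suppose that alarm $(j,n)$ is on whenever $\xi_{j,n}>\gamma_n$, and is off whenever $\xi_{j,n+1}<\gamma_n$. Then the alarms announce some $N$ such that neither $g^0$ nor $g^1$ oscillates at frequency $\lambda_N$.*

*Proof.* Every report has $h^{b+}=1$ on $\{g^b\ge0\}$ and $h^{b-}=1$ on $\{g^b<0\}$. Hence
$$1-S_j(h)\le\frac12\sum_bE_Q\big|\psi_j^b-1_{\{g^b\ge0\}}\big|.$$
By density, $\xi_{j,j}>\gamma_1\ge\gamma_j$ for some $j$. Let $N$ be the least integer such that $\xi_{j,N}>\gamma_N$ for some $j\le N$. That alarm is on. For $j\le n\le N-2$,
$$\xi_{j,n+1}\le\xi_{j,N-1}\le\gamma_{N-1}<\gamma_n,$$
so alarm $(j,n)$ is off. The alarms therefore announce $N$.

Suppose that $g^b$ oscillates at frequency $\lambda_N$. Then every report has $h^{b-}=0$ where $\lambda_N\ell\in J$, and $h^{b+}=0$ where $\lambda_N\ell\in J+\pi$. By (5), $\xi_{j,N}\le1-\rho/3<\gamma_N$ for all $j\le N$. This contradicts the choice of $N$. ∎

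### 5.4 The Games

For each pattern, I construct a game in which any equilibrium would have two properties:

1. The hypotheses of Lemma 4 hold.
2. If the alarms announce $N$, then $g^{N\bmod2}$ oscillates at frequency $\lambda_N$.

By Lemma 4, such a game has no equilibrium. Except in Pattern (C), take $\kappa=\beta=\frac12$, $J=(-\pi/3,\pi/3)$, and $\lambda_0=1$.

**Pattern (A).** Take $Z=V_r$, a non-zero $\ell\in V_r\cap V_{r'}$, and a non-zero $y\in V_s$ for the labels. Let $Q$ make $V_r$ and $V_s$ independent.

- Role $r$ decodes the alarms of $s$, and $r'$ echoes the two resulting signs.
- Let $g^b$ be the expectation given $V_r$ of the $b$-th echoed sign. Role $r$ plays $h^{b\pm}\in H(\beta\pm g^b)$.
- On label $(j,n)$, role $s$ plays an alarm in $H(E_Q[T_j(h)\mid V_s]-\gamma_n)$.

By independence, the last conditional expectation is the constant $S_j(h)$. Property 1 holds with $\xi_{j,n}=S_j(h)$. Property 2 follows from (4), because both $r$ and $r'$ observe $\ell$. No role uses more than six bits.

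**Pattern (B).** Use the given $Z$ and $y$, and take a non-zero $\ell\in Z$. Let $Q$ make $Z$ independent of $V_{r_e}$. Let $Q'$ be admissible and make $V_{r_0}$ and $V_{r_1}$ conditionally independent given $Z$. Put $\theta_n=\beta n/(n+1)$.

- Role $r_e$ plays the alarms, and $r_{e-1},\dots,r_1$ echo them in turn. Role $r_0$ reads the last echo and decodes it into $f^0,f^1$.
- Put $g^b=E_{Q'}[f^b\mid V_{r_1}]$, which is $Z$-measurable. On label $(j,n)$, role $r_1$ plays four bits in $H(\theta_n\pm g^b)$.
- Roles $r_2,\dots,r_{e-1}$ echo these bits in turn. Let $h$ be the four bits of $r_{e-1}$.
- On label $(j,n)$, the alarm lies in $H(E_Q[T_j(h)\mid V_{r_e}]-\gamma_n)$.

Let $h_n^{b\pm}$ be the indicator of $\{\theta_n\pm g^b>0\}$. These are $Z$-measurable reports, and they increase with $n$. Since all intermediate roles observe $Z$ and $y$, we have $h_n\le h\le h_{n+1}$ on label $(j,n)$.

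On that label, independence places $E_Q[T_j(h)\mid V_{r_e}]$ between $S_j(h_n)$ and $S_j(h_{n+1})$. Property 1 therefore holds with $\xi_{j,n}=S_j(h_n)$. The echoes preserve any alarm that is on or off, so (4) gives Property 2. No role uses more than five bits.

**Pattern (C).** Write the family of roles as $\{q\}\cup C$, where $|C|\ge2$. By minimal dependence, there are non-zero signals $\ell_c\in V_c$ such that $\ell=\sum_{c\in C}\ell_c$ is a non-zero element of $V_q$. Fix $s\in C$, take $Z=V_q$, and let $Q$ make $V_q$ and $V_s$ independent.

- Each $c\in C$ plays two signs $f_c^0,f_c^1$. Put $g^b=E[\prod_cf_c^b\mid V_q]$. Role $q$ plays $h^{b\pm}\in H(\beta\pm g^b)$.
- Using labels based on $\ell_s$, role $s$ plays alarm $(j,n)$ in $H(S_j(h)-\gamma_n)$, as in Pattern (A).
- Using labels based on $\ell$, role $q$ repeats each alarm. She plays a bit in $H(\Lambda_{j,n}-\frac12)$, where $\Lambda_{j,n}$ is her reading of it.
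- Each $c\in C$ reads the repeated alarms and decodes them with $\ell_c$ to obtain $f_c^0,f_c^1$.

The readings are available because $V_q\cap V_c=0$ for every $c$. Property 1 holds with $\xi_{j,n}=S_j(h)$. It remains to choose $\beta$, $J$, $\kappa$, and $\lambda_0$ so that Property 2 holds.

By minimal dependence, the signals $(\ell_c)_{c\ne s}$ are linearly independent modulo $V_q$. Given $V_q$, their law is therefore a translate of a fixed non-degenerate Gaussian law. As $\lambda\to\infty$, the conditional law of $(\lambda\ell_c\bmod2\pi)_{c\ne s}$ converges in total variation to the uniform law, uniformly over translations. This follows from the Fourier series of the wrapped Gaussian density.

The remaining phase $\lambda\ell_s$ is determined by the sum $\lambda\ell$. Hence, uniformly,
$$E\Big[\prod_{c\in C}\operatorname{sign}\cos(\lambda\ell_c)\ \Big|\ V_q\Big]-G(\lambda\ell)\longrightarrow0,$$
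where $G$ is the $|C|$-fold convolution of $\operatorname{sign}\cos$ with respect to the uniform law on the circle. Since $|C|\ge2$, each individual phase is also asymptotically uniform.

The function $G$ is continuous and satisfies $G(\cdot+\pi)=-G$. It is non-zero, since its first Fourier coefficient is $(2/\pi)^{|C|}$. Choose $\beta>0$ and an open arc $J$ on which $G>3\beta$. Choose $\kappa$ so that $2|C|\Pr(|\cos\varphi|\le\kappa)<\beta$ for a uniform phase $\varphi$.

If $\lambda_0$ is sufficiently large, (4) applied to every $c\in C$ then gives
$$\big|g^{N\bmod2}-G(\lambda_N\ell)\big|<2\beta.$$
This proves Property 2. No role uses more than five bits.

**Pattern (D).** Use the given $Z$, take a non-zero $\ell\in Z$, and let $Q=P$. Base the labels on $\ell$. Assign each of the blind roles a *contact*, meaning an adjacent member of $B$. Divide the blind roles into a sequence $s_1,s_2,\dots$ and a disjoint infinite set $S'$.

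Consider the adjacency graph on $B$, with each member of $S'$ attached only to its contact. By the star–comb lemma [6, Lemma 8.2.2], this graph contains one of the following.

- A *star*: a root in $B$ and infinitely many paths from it to $S'$, disjoint except at the root.
- A *comb*: a ray $r_1,r_2,\dots$ in $B$, with root $r_1$, and infinitely many disjoint paths from the ray to $S'$, each meeting the ray only at its first vertex.

Call these paths *legs*. Name their ends $s_{j,n}$, following the enumeration of labels. For a comb, do so in order along the ray. The game has four parts.

*(i) Reports.* The root plays two signs, specified in part (iv). They are echoed along a path in $B$ to $q'$. Let $g^0,g^1$ be their expectations given $V_q$, under an admissible law that makes $V_q$ and $V_{q'}$ conditionally independent given $Z$. These functions are $Z$-measurable.

Role $q$ plays four bits in $H(\beta\pm g^b)$, and they are echoed down a spanning tree of $B$ rooted at $q$. Every member of $B$ observes $Z$, so every copy is a report on $g$. Let $h_j$ be the copy played by the contact of $s_j$.

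*(ii) Scores.* Role $s_j$ plays a bit $\zeta_j$, which is a constant because she is blind. Let $F_j$ be the distribution function of $\ell$ under the law with density proportional to $\chi_{j,j}(\ell)$ relative to $P$. This function is smooth, and $F_j(\ell)$ is uniform under that law.

On label $(j,j)$, the contact of $s_j$ plays a bit in $H(\zeta_j-F_j(\ell))$. Role $s_j$'s reading of that bit is exactly $\zeta_j$. Let her gate compare $S_j(h_j)$ with this reading. Then
$$\zeta_j\in H\big(S_j(h_j)-\zeta_j\big),$$
which forces $\zeta_j=S_j(h_j)$ because the score lies in $[0,1]$.

*(iii) Alarms.* On label $(j,n)$, the contact of $s_j$ plays another bit, in $H(\zeta_j-\gamma_n)$. On the same label, this bit is echoed along a path in $B$ to the contact of $s_{j,n}$. Since the labels are disjoint, one bit per role serves all these paths.

Role $s_{j,n}$ plays her alarm in $H(\Lambda-\frac12)$, where $\Lambda$ is her reading of that label. Property 1 holds with $\xi_{j,n}=S_j(h_j)$.

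*(iv) Decoding.* Each alarm is echoed along its leg toward the leg's first vertex. Let $\Lambda_{j,n}$ be that vertex's conditional expectation of the bit played by the next role on the leg.

In a star, the root decodes these quantities. Only finitely many legs enter her payoff in any one scenario, so the payoff is smooth. It is bounded by the choice of the $\epsilon_n$, and (4) holds.

In a comb, each $r_i$ plays two signs
$$f_i^b\in\mathrm{Sgn}\big(\kappa E[f_{i+1}^b\mid V_{r_i}]+\eta_i^b\big).$$
Here $\eta_i^b=\cos(\lambda_n\ell)\Lambda_{j,n}$ if leg $(j,n)$ starts at $r_i$ and $n\equiv b\pmod2$. Otherwise $\eta_i^b=0$.

Suppose that the alarms announce $N$, and let $b=N\bmod2$. Where $|\cos(\lambda_N\ell)|>\kappa$, a level-$N$ alarm that is on forces the sign of $\cos(\lambda_N\ell)$ at the start of its leg. Between that vertex and the root, every $\eta_i^b$ is zero or has the same sign. So (4) holds at the root in this case as well.

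All members of $B$ observe $\ell$, so the echoes in part (i) give Property 2. A role uses at most six bits in part (i), one in each of parts (ii) and (iii), and three in part (iv). The total is at most eleven.

In all four patterns, the payoffs are bounded and smooth. Unused bits are given zero payoff. Patterns (A)–(C), which cover every failure of (L1), need at most $2^6$ actions per player, and Pattern (D) needs at most $2^{11}$. This completes the proof of Theorem 1. ∎
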